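# Collective prediction in large crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

In test-time collective prediction, agents score each other's models on the $N$ local data points nearest to a query and then run DeGroot's consensus dynamics. We ask whether the resulting prediction becomes correct as the number of agents $K$ grows. The answer depends on $N$. With one neighbor per agent, the consensus converges to the regression function at rate $K^{-1/2}$, up to the usual nearest-neighbor bias, provided that the crowd's predictions cover the range of the labels. This holds even if the models share a systematic error. With two or more neighbors, the consensus converges to an explicit limit that is generically wrong. Both results follow from a central limit theorem for the stationary distribution of a random stochastic matrix with independent rows, which requires neither exchangeability nor moment conditions on the trust scores. The theorem also gives asymptotically exact error bars and identifies the variance cost of iterating to consensus.

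## 1 Introduction

Data and models are often held by many parties who cannot pool them. Mendler-Dünner, Guo, Bates and Jordan (2021) proposed a mechanism that lets such parties predict together anyway. Each agent evaluates every model on the $N$ points of her own data closest to the test point, and trusts each model in inverse proportion to its mean squared error (MSE). The agents then average their predictions repeatedly, as in DeGroot (1974), until they agree. For a fixed set of agents and growing $N$, the authors prove that the mechanism recovers inverse-MSE weighting. They recommend taking $N$ to be a few percent of the local data and keeping it away from one.

The classical reason to consult a crowd is that it becomes right as it becomes large. Is this crowd wise in that sense? The standard argument needs unbiased opinions and a network chosen independently of them. Here the models may share a bias, and the network is computed from those same models and from noisy labels.

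### 1.1 Our work

We show that *the crowd is wise when each agent consults exactly one neighbor, and in general only then*. The reason lies in the identity
$$
\frac1N\sum_{l=1}^N (u-Y_l)^2=(u-\bar Y_N)^2+S_N^2, \tag{1}
$$
where $\bar Y_N$ and $S_N^2$ are the sample mean and variance of an agent's labels. For $N\ge2$, the term $S_N^2$ puts a floor under every model's error. A fixed share of trust then goes to bad models, however many good ones are present. For $N=1$ there is no floor. Each agent trusts the few models that nearly interpolate her label, so her updated belief is almost that label, which is unbiased.

It remains to show that the consensus averages out the label noise. This is delicate because, for $N=1$, the unnormalized trust scores have infinite mean. The trust matrix stays far from its expectation, and the consensus weights depend on the very labels they average. Our main technical result, Theorem 3.1, is a central limit theorem for the consensus of such a network, with an explicit variance.

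The theorem has two further consequences. It yields confidence intervals for the true regression value without additional model queries. It also shows that when agents have identically distributed trust vectors, iterating to consensus never reduces the asymptotic variance below that of a single averaged round. With one neighbor, it at least doubles the variance.

### 1.2 Related work

Fan, Mendler-Dünner and Jaggi (2023) extend trust-based consensus to model training. Hu, Kayaalp and Sayed (2026) study how network structure and limited communication affect DeGroot pooling of classifiers. Golub and Jackson (2010) prove that a DeGroot crowd with independent unbiased opinions is wise exactly when its largest consensus weight vanishes. Guerre and Wang (2026) analyze the bias caused by estimated weights when many consistent estimators are averaged directly. We know of no earlier many-agent limit theory for the mechanism considered here.

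With one neighbor, a round of pooling is the inverse-distance interpolation of Shepard (1968), carried out in label space. Averages of one-nearest-neighbor rules are known to attain optimal rates (Biau, Cérou and Guyader, 2010; Ryu and Kim, 2022). What is new here is that the consensus behaves like such an average despite its data-dependent weights.

The closest probabilistic work concerns stationary distributions of random non-reversible chains. Calvert, den Hollander and Randall (2025) prove almost sure asymptotic uniformity for normalized i.i.d. weights with finite variance. Bordenave, Caputo and Salez (2019) approximate the stationary distribution in total variation for sparse matrices whose rows have exchangeable entries. Their class includes the heavy-tailed model of Bordenave, Caputo, Chafaï and Piras (2017), and our condition (A2) is modeled on their non-degeneracy condition. Avena et al. (2024) compute the $\ell^2$ norm of the stationary distribution on sparse random digraphs. Theorem 3.1 works at the finer scale of Gaussian fluctuations and allows general dependence within rows.

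Our proof borrows the idea of bounding the second moment of a characteristic polynomial from Bordenave, Chafaï and García-Zelada (2022); see also Coste (2023) and François, Heiny and Hu (2026). Those works use it to study eigenvalues. We use it for the leading eigenvector, which also requires a lower bound on the polynomial.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The constants $c,C>0$ do not depend on $K$ or on the local sample size, and may change from line to line.

### 2.1 DeGroot aggregation

Agent $j\in[K]$ has a model $f_j$. Fix a test point $x'$ and let $f=(f_j(x'))_{j\in[K]}$. Let $\mathcal D_i(x')$ consist of the $N$ points of agent $i$'s data nearest to $x'$. Her trust scores are
$$
\tau_{ij}=\frac{1/\mathrm{MSE}_{ij}}{\sum_{l}1/\mathrm{MSE}_{il}},\qquad 
\mathrm{MSE}_{ij}=\frac1N\sum_{(x,y)\in\mathcal D_i(x')}(f_j(x)-y)^2 .
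$$
The matrix $T=(\tau_{ij})$ is stochastic, with rows $\tau_i$. After $t$ rounds of pooling, the beliefs are $p^{(t)}=T^tf$. They converge to the consensus
$$
p^*=w^\top f=w^\top p^{(1)},
$$
where $w$ is the stationary distribution of $T$.

### 2.2 A model of a large crowd

*Labels.* The law of $Y$ given $X=x$ is common to all agents. It is supported in $[-1,1]$ and has a density bounded by $C$. Its mean $\mu(x)$ is Lipschitz, and its variance $\sigma^2(x)$ is continuous at $x'$. We write $\mu=\mu(x')$ and $\sigma=\sigma(x')>0$.

*Models.* We call the crowd **covering** if the models are independent random functions, bounded by $C$ and $C$-Lipschitz, such that each $f_j(x)$ has a density $\nu_{j,x}\le C$ and
$$
\frac1K\sum_{j}\nu_{j,x}\ge c\quad\text{on }[-1,1]\text{, for every }x .
$$
The models need not be identically distributed, and neither they nor their average need be unbiased.

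*Local data.* We consider two regimes.

- **Finite $n$.** Each agent evaluates trust on $n$ i.i.d. points of her own, independent across agents and independent of the models. Her covariates have a density $h_i$ on $[0,1]^d\ni x'$ with $c\le h_i\le C$.
- **The large-sample limit $n=\infty$.** Each agent's $N$ neighbors are located at $x'$. Their labels are independent draws from the law of $Y$ given $X=x'$.

The second regime is the limit in distribution, for fixed $K$ and $N$, of the original algorithm, which evaluates trust on training data. Indeed, suppose as in Mendler-Dünner et al. (2021) that the models converge locally uniformly to continuous limits and that $x'$ lies in every agent's support. Suppose also that the label law is weakly continuous at $x'$. The neighbors then converge to $x'$, and their labels are independent given the covariates. The claim follows because $p^*$ is continuous in the predictions and residuals wherever the residuals are nonzero.

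## 3 DeGroot aggregation with many agents

We first state a general result on random trust networks and then apply it to the mechanism. All proofs are in Appendix A.

### 3.1 Consensus with independent trust vectors

Conditionally on the models, the rows of $T$ are independent. In this subsection, $T$ is therefore any random $K\times K$ stochastic matrix with independent rows, and $w$ is any stationary distribution of $T$. Let $\bar T=\mathbb E T$, with stationary distribution $\pi$.

The following conditions involve a constant $\Lambda$ and, for each $K$, a reference law $Q$ on probability vectors, with mean $m$.

- **(A1) Comparable agents.** For all $i,i'$, we have $\mathbb P(\tau_i\in\cdot)\le\Lambda Q(\cdot)$ and $\sum_j\min(\bar T_{ij},\bar T_{i'j})\ge1/\Lambda$.
- **(A2) No blind trust.** $\lim_{\delta\to0}\limsup_{K\to\infty}Q(\|\tau\|_\infty>1-\delta)=0$.
- **(A3) No dominant agent.** $\|m\|_\infty/\|m\|\to0$.

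Condition (A1) is automatic for i.i.d. rows with law $Q$. Condition (A2) allows each agent to place all her trust in just two others. Condition (A3) implies $\|m\|\to0$, since $\|m\|^2\le\|m\|_\infty$.

Let $\Gamma_{ij}=\mathbb E\tau_{ij}^2$, and for $v\in\mathbb R^K$ define
$$
\mathcal V(v)=\sum_j\pi_j^2\,\big[(I-\Gamma)^{-1}v\big]_j .
$$

**Theorem 3.1 (Central limit theorem for the consensus).** *Assume (A1), (A2) and $\|m\|\to0$. Let $g_1,\dots,g_K$ be centered random variables such that the pairs $(\tau_i,g_i)$ are independent and the $g_i^2$ are uniformly integrable over $i$ and $K$. Put $v_i=\mathbb E g_i^2$. As $K\to\infty$:*

*(a) $w$ is unique with probability tending to one, and $w^\top g=O_P(\|\pi\|)$.*

*(b) If (A3) holds and $\mathcal V(v)\ge c\|m\|^2$, then $w^\top g/\sqrt{\mathcal V(v)}\Rightarrow\mathcal N(0,1)$.*

*(c) If (A3) holds and $\|\pi\|\ge c\|m\|$, then $\|w\|^2/\mathcal V(\mathbf 1)\to1$ in probability.*

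*Moreover, for a deterministic vector $f$ of initial beliefs, $w^\top f-\pi^\top f=w^\top g$ holds with*
$$
g=(T-\bar T)\sum_{k\ge0}(\bar T^k-\mathbf 1\pi^\top)f,\qquad \|g\|_\infty\le C\|f\|_\infty .
$$

In other words, the consensus of the realized network is approximately Gaussian around the consensus of the expected network. Each $g_i$ may depend arbitrarily on agent $i$'s own trust vector. For i.i.d. rows we have $\pi=m$ and all rows of $\Gamma$ are equal, which gives a simpler statement.

**Corollary 3.2 (The cost of iterating).** *Let the rows be i.i.d. with a law $Q$ satisfying (A2) and (A3), and put $\gamma=\mathbb E\|\tau_1\|^2$. Let $f$ be deterministic with $\|f\|_\infty\le C$ and $v=\mathrm{Var}(p_1^{(1)})\ge c$. Then*
$$
\frac{p^*-m^\top f}{\sqrt{v\|m\|^2/(1-\gamma)}}\Rightarrow\mathcal N(0,1),
\qquad 
\|w\|^2=(1+o_P(1))\frac{\|m\|^2}{1-\gamma}.
$$

For comparison, the one-round average $K^{-1}\sum_ip_i^{(1)}$, called $\tau$-avg by Mendler-Dünner et al., has the same center $m^\top f$ and variance $v/K$. Iterating multiplies this variance by $K\|m\|^2/(1-\gamma)\ge1$.

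When the rows have different laws, iteration also moves the center, from $K^{-1}\mathbf 1^\top\bar Tf$ to $\pi^\top f$. This is consistent with the gains over $\tau$-avg that those authors observe under strong covariate shift.

### 3.2 Consistency and the neighborhood size

We return to the setting of Section 2.2. The local sample size $n\in\{1,2,\dots,\infty\}$ may depend on $K$.

**Theorem 3.3 (One neighbor makes the crowd wise).** *For a covering crowd and $N=1$,*
$$
p^*-\mu=O_P\big(K^{-1/2}+n^{-1/d}\big)\qquad\text{as }K\to\infty .
$$

For $K\asymp n^{2/d}$, the bound is $(nK)^{-1/(d+2)}$. This is the classical optimal rate for estimating a Lipschitz regression function at a point from all $nK$ observations pooled (Stone, 1980).

To describe larger neighborhoods, let $\nu$ be a compactly supported law. For $s>0$ define
$$
\psi_\nu(y,s)=\int\frac{u\,\nu(du)}{(u-y)^2+s^2}\bigg/\int\frac{\nu(du)}{(u-y)^2+s^2},
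\qquad 
\theta_N(\nu)=\mathbb E\,\psi_\nu(\bar Y_N,S_N).
$$
Here $\bar Y_N$ and $S_N$ are computed as in (1) from $N$ independent labels at $x'$. We set $\theta_\infty(\nu)=\psi_\nu(\mu,\sigma)$, the prediction made by exact inverse-MSE weighting.

**Theorem 3.4 (Two or more neighbors leave a bias).** *Let $n=\infty$, and let the predictions $f_j(x')$ be i.i.d. with compactly supported law $\nu$. Let $\nu_0$ be uniform on $[-1,3]$.*

*(a) For fixed $N\ge2$, $p^*\to\theta_N(\nu)$ in probability as $K\to\infty$. If $N\to\infty$ with $K$, then $p^*\to\theta_\infty(\nu)$ in probability.*

*(b) For every label law as in Section 2.2, $\inf_{2\le N\le\infty}\theta_N(\nu_0)>\mu$.*

*(c) For every $\nu$ and all but countably many $t\in(0,1)$, we have $\theta_N((1-t)\nu+t\nu_0)\ne\mu$ for all $2\le N\le\infty$.*

If $\nu$ has a bounded density, every mixture in (c) gives a covering crowd. Thus, in the large-sample limit, $N=1$ is the only neighborhood size that is consistent for all covering crowds. All other sizes fail simultaneously after an arbitrarily small perturbation of the population.

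Identity (1) also suggests a repair.

**Corollary 3.5 (Average the residuals before squaring).** *Let $n=\infty$ and fix $N$. Replace $\mathrm{MSE}_{ij}$ by the square of the mean residual of $f_j$ on $\mathcal D_i(x')$. Then $p^*-\mu=O_P(K^{-1/2})$ for every covering crowd.*

### 3.3 Error bars for predictions

The jackknife of Mendler-Dünner et al. measures sensitivity to the removal of an agent. With one neighbor, we can instead cover the true value $\mu$. Let $\hat\sigma^2$ be the sample variance of the first-round beliefs $p_1^{(1)},\dots,p_K^{(1)}$, and set
$$
\widehat{\mathrm{SE}}=\hat\sigma\,\|w\| .
$$

**Theorem 3.6 (Asymptotically exact error bars).** *Consider a covering crowd with $N=1$ and $n^{-1/d}=o(K^{-1/2})$. Then $\hat\sigma\to\sigma$ in probability, $K\|w\|^2=O_P(1)$, and*
$$
\frac{p^*-\mu}{\widehat{\mathrm{SE}}}\Rightarrow\mathcal N(0,1).
$$
*If moreover $n=\infty$ and the predictions are i.i.d. from a fixed law, then $K\|w\|^2\ge2-o_P(1)$.*

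The textbook standard error of a weighted mean is therefore valid, although the weights were computed from the same labels. The last claim says that the consensus has the precision of at most about $K/2$ independent labels.

## 4 Examples

*A biased crowd.* Let $n=\infty$, let the labels be uniform on $[-1,1]$, and let the predictions be uniform on $[-1,3]$. The truth is $\mu=0$. The limits as $K\to\infty$ are as follows.

| Method | Limit |
|---|---|
| Model averaging | $1$ |
| DeGroot, $N\to\infty$ | $\dfrac{\log7}{2\sqrt3\,(\arctan3\sqrt3+\arctan\sqrt3)}\approx0.231$ |
| DeGroot, fixed $N\ge2$ | positive, uniformly in $N$ |
| DeGroot, $N=1$ | $0$ |

*Random Markov matrices.* Let $\tau_{ij}=Z_{ij}/\sum_lZ_{il}$ for i.i.d. positive weights $Z_{ij}$, so that $m$ is uniform. If the weights have finite mean, then $\|\tau_1\|_\infty\to0$ in probability. Corollary 3.2 gives $K\|w\|^2\to1$, so $w$ is asymptotically uniform in $\chi^2$ distance, in probability.

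Suppose instead that $\mathbb P(Z_{11}>t)\sim ct^{-\alpha}$ with $0<\alpha<1$. A ranked row then converges to the Poisson–Dirichlet law of index $\alpha$ (Bordenave et al., 2017, Lemma 2.1). Under this law the largest atom is almost surely below one, and the expected sum of squares is $1-\alpha$. Hence $K\|w\|^2\to1/\alpha$, and the consensus has Gaussian fluctuations of variance $v/(\alpha K)$.

*Blind trust.* Condition (A2) cannot be dropped. Let each row be a point mass at a uniformly random agent with probability $\eta>0$, and uniform otherwise. Conditions (A1) and (A3) hold. With probability tending to $1-e^{-\eta}$, however, some agent trusts only herself, and the point mass at her is stationary.

## 5 Discussion

A large crowd can remove noise from trust scores, but it cannot remove a bias that all the scores share. The best neighborhood size for a large crowd can therefore differ sharply from the best size for a small one. Our asymptotic results do not conflict with the advice to use larger neighborhoods when there are few agents.

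The positive results have limits. They require the crowd to cover the label range, and at finite $n$ they require trust to be evaluated on data not used for training. The rates hold in probability, and we make no claim about mean squared error, which rare self-trusting agents may inflate. Finally, with $N=1$ an agent's first-round belief nearly reveals one of her labels. Under the rule of Corollary 3.5, that belief approximates a local average instead.

## Appendix A: Proofs

To prove Theorem 3.1, we write $w^\top g$ as a ratio of two analytic functions evaluated at $z=1$. We bound both on a disk of radius greater than one and show that the denominator is not small. This reduces the problem to finitely many rounds of pooling, which we handle with cumulants.

In Sections A.1–A.4 we assume (A1), (A2) and $\|m\|\to0$. We take $\Lambda>1$ and $K$ sufficiently large.

### A.1 A determinantal representation

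By (A1), $\bar T_{ij}\le\Lambda m_j$, and hence $\pi_j\le\Lambda m_j$. Choose $\delta>0$ with $\Lambda Q(\|\tau\|_\infty>1-\delta)\le1/2$. Since $\|\tau\|^2\le\|\tau\|_\infty$,
$$
\sum_j\Gamma_{ij}=\mathbb E\|\tau_i\|^2\le\mathbb E\|\tau_i\|\le\beta:=\frac{1+\sqrt{1-\delta}}2<1. \tag{2}
$$

The overlap condition in (A1) makes $\bar T$ contract zero-sum row vectors in $\ell^1$ by the factor $\lambda=1-1/\Lambda$. Thus $\pi$ is its only invariant vector with sum one. Also, for $k\ge1$, the $(i,j)$ entry of
$$
\bar T^k-\mathbf 1\pi^\top=(\bar T^{k-1}-\mathbf 1\pi^\top)\bar T
$$
has modulus at most $2\lambda^{k-1}\Lambda m_j$. For complex $|z|<1/\lambda$ we may therefore define
$$
G(z)=I+\sum_{k\ge1}z^k(\bar T^k-\mathbf 1\pi^\top),\qquad B(z)=z(T-\bar T)G(z),
$$
$$
q(z)=\det(I-B(z)),\qquad F(z)=\pi^\top\operatorname{adj}(I-B(z))\,g .
$$
Row $i$ of $B(z)$ is a centered function of $\tau_i$, and $B(z)\mathbf 1=0$. On any fixed smaller disk,
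$$
B(z)=z\,(T+D(z))\quad\text{with}\quad|D_{ij}(z)|\le Cm_j. \tag{3}
$$

For $|z|<1$ we have $(I-z\bar T)^{-1}=G(z)+\frac z{1-z}\mathbf 1\pi^\top$. Since $(T-\bar T)\mathbf 1=0$, this gives
$$
I-zT=(I-B(z))(I-z\bar T). \tag{4}
$$
Consequently $q$ has no zeros in the open unit disk, and there
$$
q(z)=\frac{\det(I-zT)}{\det(I-z\bar T)},\qquad 
R(z):=\frac{F(z)}{q(z)}=(1-z)\sum_{h\ge0}z^h\,\pi^\top T^hg. \tag{5}
$$

Identity (4) extends to $z=1$ by continuity. It shows that $w^\top(I-B(1))$ is invariant for $\bar T$. This vector has sum one, so
$$
w^\top(I-B(1))=\pi^\top,\qquad\text{and hence}\qquad q(1)\,w^\top g=F(1). \tag{6}
$$
In particular, $w$ is unique when $q(1)\neq0$. Moreover $w^\top f-\pi^\top f=w^\top B(1)f$. Together with (3), this proves the last assertion of Theorem 3.1.

**Lemma A.1 (Upper bounds).** *With $C$ independent of $g$,*
$$
\mathbb E\sup_{|z|\le1}\big(|q|+|q'|\big)^2\le C,\qquad 
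\mathbb E\sup_{|z|\le1}\big(|F|+|F'|\big)^2\le C\|\pi\|^2\max_iv_i .
$$

*Proof.* By Cauchy's formula, it suffices to bound $\mathbb E|q(z)|^2$ and $\mathbb E|F(z)|^2$ uniformly on a circle $|z|=r$, for some fixed $r\in(1,1/\lambda)$.

Let $M$ be a square matrix with rows $M_i$. Multiplying Hadamard's inequality by the bound $|\det M|\le\operatorname{per}(|M_{ij}|)$ gives
$$
|\det M|^2\le\operatorname{per}\big(\|M_i\|\,|M_{ij}|\big). \tag{7}
$$
Using (3), expand a $k\times k$ minor of $B=B(z)$ into $2^k$ determinants, according to which rows come from $T$. Apply Cauchy–Schwarz with weights $\eta^a(1-\eta)^{k-a}$, where $a$ is the number of those rows and $\eta\in(0,1)$. Then apply (7) to each term and sum. For index sets $S,S'$ of equal size, this yields
$$
|\det B_{SS'}|^2\le\operatorname{per}U_{SS'},\qquad 
U_{ij}=r^2\Big(\frac{\|\tau_i\|\tau_{ij}}\eta+\frac{\|D_i\|\,|D_{ij}|}{1-\eta}\Big).
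$$
The rows are independent, so $\mathbb E|\det B_{SS'}|^2\le\operatorname{per}\bar U_{SS'}$, where $\bar U=\mathbb EU$.

We have $\bar U_{ij}\le Cm_j$, and by (2) the row sums of $\bar U$ are at most $r^2\beta/\eta+C\|m\|$. Fix $r$ and $\eta$ close enough to one that these sums are at most some $b<1$. Then $\operatorname{tr}\bar U^\ell\le Cb^{\ell-1}$. Fix $x\in(1,1/b)$. Decomposing permutations into cycles gives
$$
\Pi:=\sum_Sx^{|S|}\operatorname{per}\bar U_{SS}\le\exp\Big(\sum_{\ell\ge1}\frac{x^\ell\operatorname{tr}\bar U^\ell}\ell\Big)\le C .
$$

Now $q=\sum_S(-1)^{|S|}\det B_{SS}$. The terms are orthogonal in $L^2$, because each is multilinear in the independent centered rows indexed by $S$. Hence $\mathbb E|q|^2\le\Pi$. The same expansion shows that $\mathbb Eq(z)=1$ for every $z$.

Similarly, $F=\det(I-B)-\det(I-B-g\pi^\top)=\sum_{S\ne\emptyset}F_S$, where
$$
F_S=\sum_{i,j\in S}\pm\,g_i\,\pi_j\det B_{S\setminus i,\,S\setminus j}.
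$$
The term $F_S$ is linear in $(B_i,g_i)$ for each $i\in S$ and depends on no other agent, so these terms are orthogonal too. Since $g_i$ is independent of the minor that it multiplies, Cauchy–Schwarz gives
$$
\mathbb E|F|^2\le\max_iv_i\sum_S|S|^2\sum_{i,j\in S}\pi_j^2\operatorname{per}\bar U_{S\setminus i,\,S\setminus j}.
$$
A bijection from $S\setminus i$ to $S\setminus j$ consists of a path from $j$ to $i$, possibly of length zero, together with disjoint cycles. It has $|S|-1$ edges in all. Using $|S|^2\le Cx^{|S|-1}$, the sum over $S,i,j$ is therefore at most
$$
C\sum_j\pi_j^2\sum_{h\ge0}(xb)^h\,\Pi\le C\|\pi\|^2. \qquad\square
$$

### A.2 Intersections of random walks

The *reference matrix* has i.i.d. rows with law $Q$. By (A1), the expectation of a nonnegative function of $k$ rows of $T$ is at most $\Lambda^k$ times its value for the reference matrix. We call this the *transfer bound*.

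Two self-avoiding paths of length $H$ *merge* if, for some $t\in\{0,\dots,H\}$, they agree at times $t,\dots,H$ and share no other vertices.

**Lemma A.2 (Coincidences).** *Fix $H$ and $k$. Let $k$ walkers take $H$ steps from independent starting points with law $m$. The walkers are divided into groups, and each group moves in its own independent reference matrix. Given the matrices, the walkers are independent. With $C$ depending on $H$ and $k$:*

*(i) A given path repeats a vertex with probability at most $C\|m\|^2$.*

*(ii) For $k\ge2$, the graph joining walkers whose paths intersect is connected with probability at most $C\|m\|^2\|m\|_\infty^{k-2}$.*

*(iii) For two walkers in one group, consider the event that both paths are self-avoiding, each contains the other's endpoint, and they do not merge. Its probability is at most $C\|m\|^2\|m\|_\infty$.*

*(iv) In the trace of the $H$-th power of the reference matrix, the closed walks in which some vertex has two distinct predecessors have expected total weight at most $C\|m\|^2$.*

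*Proof.* We use a stack construction, as in Wilson (1996). A *card* is obtained by drawing $\tau\sim Q$ and listing $kH$ conditionally independent samples from $\tau$. Give each walker her starting point and one card per step, all independent, and run the walkers in order. When a walker must leave a vertex that holds no card of her group, she deposits her card for that step. Each departure from a vertex follows the next unused entry of the group's card there. This produces the required joint law.

Call the cards and starting points *sources*, and call two sources *linked* if they share an entry. The sources are independent, have bounded length, and each entry has law $m$. Hence a given forest of $e\ge1$ links is present with probability at most
$$
C\|m\|^2\|m\|_\infty^{e-1}. \tag{8}
$$
To see this, remove leaves one at a time. Each removal costs a factor $C\|m\|_\infty$, and the last edge costs $C\|m\|^2$.

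For (i), the first repeated vertex is supplied by two different sources, so there is a link.

For (ii), suppose the walkers can be split into two sets with no link between their sources. Each set then visits only entries of its own sources, so the two sets of paths are disjoint. Connectedness therefore forces a forest of $k-1$ links.

For (iii), say that the second walker *enters* the first path when she starts on it, or arrives on it along an edge that is not part of it. Each time she enters, the sources that supplied that vertex to the two walkers are linked. The first time, she uses one of her own sources, which she never uses again. Entering twice thus produces two distinct links, and (8) applies. If she enters only once, the common vertices form a single segment of both paths. This segment contains both endpoints and the paths have equal length, so they merge.

For (iv), run one walker from each starting vertex $i$, using the same $H$ cards each time. The walk can close only if $i$ appears on a card, which holds for a bounded number of $i$. A vertex with two distinct predecessors forces a link between two cards. Summing over $i$ and applying (8) finishes the proof. $\square$

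### A.3 The denominator is not small

**Lemma A.3 (Lower bound).** $\ \lim_{\delta\to0}\limsup_{K\to\infty}\mathbb P(q(1)<\delta)=0$.

*Proof.* For $z\in[0,1)$ we have $q(z)>0$, and (5) gives
$$
-\log q(z)=\sum_{k\ge1}\frac{z^k}k\big(\operatorname{tr}T^k-\operatorname{tr}\bar T^k\big). \tag{9}
$$

We first note the crude bound $\mathbb E\operatorname{tr}T^k\le\Lambda k^2$. To prove it, attach to each vertex $u$ a list of $k$ draws from $\tau_u$, and use these lists to run a $k$-step walk from $i$. The walk inspects at most $k$ lists. Given the past, each newly inspected list contains $i$ with probability at most $k\Lambda m_i$. Thus $\mathbb E(T^k)_{ii}\le\Lambda k^2m_i$.

Next fix $k$, and classify the closed walks in $\operatorname{tr}T^k$. Those in which some vertex has two distinct predecessors contribute $o(1)$ in expectation, by Lemma A.2(iv) and the transfer bound. Every other closed walk winds $a$ times around a simple cycle of length $\ell=k/a$. The walks with $a=1$ contribute at most $\operatorname{tr}\bar T^k$.

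For $a\ge2$, the expected contribution is at most the trace of the $\ell$-th power of the matrix $(\mathbb E\tau_{ij}^a)$. This matrix has row sums at most $\beta$ and entries at most $\Lambda\mathbb E_Q\tau_j^a$. The contribution is therefore at most
$$
\Lambda\beta^{\ell-1}\,\mathbb E_Q\sum_j\tau_j^a\le\Lambda\beta^{\ell-1}\,\mathbb E_Q\|\tau\|_\infty^{a-1}.
$$

Put $\gamma_a=\limsup_K\mathbb E_Q\|\tau\|_\infty^{a-1}$. By (A2), $\gamma_a\to0$ as $a\to\infty$. The crude bound justifies the reverse Fatou lemma in (9), so
$$
\limsup_K\mathbb E[-\log q(z)]\le\frac\Lambda{1-\beta}\sum_{a\ge2}\frac{\gamma_az^a}a=o\Big(\log\frac1{1-z}\Big)\qquad\text{as }z\uparrow1 .
$$
Since $\mathbb E\log^+q(z)\le\mathbb Eq(z)=1$, Markov's inequality applied to the negative part of $\log q(z)$ gives
$$
\lim_{\varepsilon\to0}\limsup_K\mathbb P\big(q(1-\varepsilon)<\sqrt\varepsilon\big)=0 .
$$
Finally, Lemma A.1 gives $\mathbb P(|q(1)-q(1-\varepsilon)|>\sqrt\varepsilon/2)\le C\varepsilon$. Taking $\delta=\sqrt\varepsilon/2$ proves the claim. $\square$

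### A.4 Gaussian fluctuations

Write $X\approx\mathcal N(0,a)$ if the bounded-Lipschitz distance between the two laws tends to zero as $K\to\infty$.

**Lemma A.4 (Finitely many rounds).** *Assume (A3) and $\|g\|_\infty\le C$. For fixed $H$,*
$$
\frac{\pi^\top T^Hg}{\|m\|}\approx\mathcal N\Big(0,\ \frac1{\|m\|^2}\sum_{h=0}^H\sum_j\pi_j^2(\Gamma^hv)_j\Big).
$$
*Of (A1) and (A2), only the domination $\mathbb P(\tau_i\in\cdot)\le\Lambda Q(\cdot)$ is needed.*

*Proof.* For a path $P=(i_0,\dots,i_H)$, put
$$
\omega(P)=\pi_{i_0}\tau_{i_0i_1}\cdots\tau_{i_{H-1}i_H}\,g_{i_H}.
$$
Let $W$ be the sum of $\omega(P)$ over self-avoiding paths. Then $\mathbb EW=0$. By Lemma A.2(i) and the transfer bound, $\mathbb E|\pi^\top T^Hg-W|\le C\|m\|^2$. It therefore suffices to treat $W$.

*Variance.* For self-avoiding $P,P'$, the expectation $\mathbb E\,\omega(P)\omega(P')$ vanishes unless each path contains the other's endpoint. By Lemma A.2(iii), such pairs that do not merge contribute $O(\|m\|^2\|m\|_\infty)$.

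For a pair merging at time $t$, so that $i'_t=i_t$, independence gives the expectation
$$
\big(\pi_{i_0}\bar T_{i_0i_1}\cdots\bar T_{i_{t-1}i_t}\big)\big(\pi_{i'_0}\bar T_{i'_0i'_1}\cdots\bar T_{i'_{t-1}i_t}\big)\,\Gamma_{i_ti_{t+1}}\cdots\Gamma_{i_{H-1}i_H}v_{i_H}.
$$
Summing this expression over all indices, distinct or not, gives $\sum_j\pi_j^2(\Gamma^{H-t}v)_j$. Each summand is at most $Cm_{i_t}^2$ times the product of $m$ over the other indices. Terms with a repeated index therefore contribute $O(\|m\|^2\|m\|_\infty)$. Summing over $t$ shows that $W/\|m\|$ has the stated variance up to $o(1)$.

*Higher cumulants.* For $k\ge3$, the $k$-th cumulant of $W$ is the sum of the joint cumulants of $\omega(P_1),\dots,\omega(P_k)$. A term vanishes unless the intersection graph of the paths is connected. Otherwise the moment–cumulant formula bounds its modulus by
$$
C\sum_{\mathcal P}\prod_{A\in\mathcal P}\mathbb E\prod_{s\in A}|\omega(P_s)|,
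$$
where $\mathcal P$ ranges over partitions of $[k]$. By the transfer bound, each product is at most a constant times the probability that walkers grouped according to $\mathcal P$ follow $P_1,\dots,P_k$. Lemma A.2(ii) and (A3) now bound the cumulant by $C\|m\|^2\|m\|_\infty^{k-2}=o(\|m\|^k)$.

The variance of $W/\|m\|$ is bounded. The claim follows from the method of moments, applied along subsequences on which this variance converges. $\square$

**Proof of Theorem 3.1.** By (6) and Lemma A.1, for all $\delta,t>0$,
$$
\mathbb P\big(|w^\top g|>t\|\pi\|\big)\le\mathbb P(q(1)<\delta)+\frac{C\max_iv_i}{\delta^2t^2}. \tag{10}
$$
Together with Lemma A.3, this proves (a).

For (b), we show that $w^\top g/\|m\|\approx\mathcal N(0,\mathcal V(v)/\|m\|^2)$. Assume first that $\|g\|_\infty\le C$.

*Step 1: move inside the disk.* When $q(1)\ne0$, we have $w^\top g-R(z)=F(1)/q(1)-F(z)/q(z)$. Lemmas A.1 and A.3 therefore give, for every $\varepsilon>0$,
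$$
\lim_{z\uparrow1}\limsup_K\mathbb P\big(|w^\top g-R(z)|>\varepsilon\|m\|\big)=0 .
$$

*Step 2: truncate the series.* Let $M=\max_{|\zeta|\le1}|q(\zeta)|$, which is $O_P(1)$. The function $\log(M/|q|)$ is nonnegative and harmonic in the open unit disk, and equals $\log M$ at zero. Harnack's inequality gives $1/|q(\zeta)|\le M^{2/(1-|\zeta|)}$.

Hence, for fixed $0<z<z'<1$, we have $\sup_{|\zeta|=z'}|R(\zeta)|=O_P(\|m\|)$. Let $R_H$ be the Taylor polynomial of $R$ of degree $H$. By Cauchy's estimates,
$$
\lim_{H\to\infty}\limsup_K\mathbb P\big(|R(z)-R_H(z)|>\varepsilon\|m\|\big)=0 .
$$

*Step 3: apply Lemma A.4.* Put $T_z=zT+(1-z)\mathbf 1\pi^\top$. By (5) and induction on $H$,
$$
R_H(z)=(1-z)\sum_{h<H}z^h\pi^\top T^hg+z^H\pi^\top T^Hg=\pi^\top T_z^Hg .
$$
The rows of $T_z$ are independent, and $\pi$ is stationary for $\mathbb ET_z$. Their laws are dominated by $\Lambda$ times the image of $Q$ under $\tau\mapsto z\tau+(1-z)\pi$. The mean of this image lies coordinatewise between $zm$ and $\Lambda m$, so it satisfies (A3). Also $\mathbb E(T_z)_{ij}^2=z^2\Gamma_{ij}+O(m_j^2)$. Lemma A.4 applied to $T_z$ gives
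$$
\frac{R_H(z)}{\|m\|}\approx\mathcal N\Big(0,\ \frac1{\|m\|^2}\sum_{h=0}^Hz^{2h}\sum_j\pi_j^2(\Gamma^hv)_j\Big).
$$
By (2), this variance tends to $\mathcal V(v)/\|m\|^2$ uniformly in $K$, as $H\to\infty$ and then $z\uparrow1$. The three steps prove the claim for bounded $g$.

For general $g$, truncate each $g_i$ at level $L$ and recenter it. By uniform integrability, the variances of the remainders tend to zero as $L\to\infty$, uniformly in $i$ and $K$. By (10) and (2), the resulting changes in $w^\top g/\|m\|$ and in $\mathcal V(v)/\|m\|^2$ vanish in that limit. This proves (b).

For (c), apply (b) to standard Gaussian variables $g_i$ independent of $T$, noting that $\mathcal V(\mathbf 1)\ge\|\pi\|^2$. Conditioning on $T$ in the characteristic function gives
$$
\mathbb E\exp\Big(-\frac{t^2\|w\|^2}{2\mathcal V(\mathbf 1)}\Big)\to e^{-t^2/2}\qquad\text{for all real }t .
$$
The continuity theorem for Laplace transforms yields $\|w\|^2/\mathcal V(\mathbf 1)\to1$ in probability. $\square$

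### A.5 One neighbor

**Proof of Theorems 3.3 and 3.6.** Let $(X_i,Y_i)$ be agent $i$'s nearest neighbor. Given the models, her trust vector is $\tau(X_i,Y_i)$, where
$$
\tau_j(x,y)=\frac{u_j^{-2}}{\sum_lu_l^{-2}},\qquad u_j=|f_j(x)-y| .
$$

*Step 1: a reference law.* For finite $n$, the density of $X_i$ is $nh_i(x)(1-\Phi_i(\|x-x'\|))^{n-1}$. Here $\Phi_i(r)$ is the covariate probability of the ball of radius $r$ about $x'$, and $cr^d\le\Phi_i(r)\le Cr^d$ for $r\le\sqrt d$. On the cube, this density is at most $Cn\exp(-cn\|x-x'\|^d)$. It is at least $cn$ when $\|x-x'\|\le cn^{-1/d}$.

Under $Q$, draw $X$ from the normalized upper envelope, draw $Y$ from its conditional law, and output $\tau(X,Y)$. The upper and lower bounds give the two parts of (A1), for every realization of the models. Also $\mathbb E_Q\|X-x'\|\le Cn^{-1/d}$. For $n=\infty$, take $X=x'$.

*Step 2: estimates over the random models.* Fix $x$ and $y\in[-1,1]$. Let $\Delta_j=\min_{l\ne j}u_l$, which is bounded and independent of $f_j$. The covering condition gives
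$$
\mathbb P(\Delta_j>t)\le\exp\Big(-\sum_{l\ne j}\mathbb P(u_l\le t)\Big)\le e^{-(cK-C)t}\qquad\text{for }t\le2 .
$$
Hence $\mathbb E\Delta_j^a\le C_aK^{-a}$ for each $a\ge1$. Since $\tau_j\le\Delta_j^2/(u_j^2+\Delta_j^2)$,
$$
\mathbb E[\tau_j^3\mid f_j]^{1/3}\le\min\{1,\,C(Ku_j)^{-2}\}. \tag{11}
$$
We draw three consequences.

First, integrate (11) over $(x,y)$ under $Q$. Minkowski's inequality and the bounded label density give $\mathbb Em_j^3\le CK^{-3}$. Thus $\mathbb E\|m\|^2\le C/K$ and $\mathbb E\|m\|_\infty^3\le C/K^2$.

Second, $u_j$ is bounded and has a bounded density, so (11) gives $\mathbb E\sum_j\tau_ju_j\le C(\log K)/K$. Because the models are Lipschitz, we also have
$$
|\tau(x,y)^\top f-y|\le\sum_j\tau_ju_j+C\|x-x'\| .
$$

Third, for $\delta\le1/2$, the event $\tau_j>1-\delta$ forces $u_j<\sqrt{2\delta}\,\Delta_j$. Therefore
$$
\mathbb P(\|\tau\|_\infty>1-\delta)\le C\sqrt\delta\sum_j\mathbb E\Delta_j\le C\sqrt\delta .
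$$

Put $\varepsilon_K=(\log K)/K+n^{-1/d}$. The estimates above show that the following four functions of the models have bounded expectations:
$$
K\|m\|^2,\qquad K^{2/3}\|m\|_\infty,\qquad\mathbb E_Q(1-\|\tau\|_\infty)^{-1/4},\qquad\varepsilon_K^{-1}\,\mathbb E_Q|\tau^\top f-Y|. \tag{12}
$$

*Step 3: condition on the models.* With probability at least $1-C/L$, all four quantities in (12) are at most $L$. It suffices to prove the conclusions along every deterministic sequence of models with this property. They then hold uniformly over such sequences, and we may let $L\to\infty$.

Along such a sequence, the third quantity gives (A2). The second gives (A3), because $\|m\|\ge K^{-1/2}$. The first gives
$$
K^{-1/2}\le\|\pi\|\le\Lambda\|m\|\le CK^{-1/2}.
$$
By domination, $\mathbb E|p_i^{(1)}-Y_i|\le C\varepsilon_K$ and $|\mathbb EY_i-\mu|\le Cn^{-1/d}$, uniformly in $i$. Setting $g_i=p_i^{(1)}-\mathbb Ep_i^{(1)}$, we obtain
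$$
p^*=w^\top p^{(1)}=\mu+w^\top g+O(\varepsilon_K).
$$
The $g_i$ are bounded, so Theorem 3.1(a) proves Theorem 3.3.

Now suppose that $n^{-1/d}=o(K^{-1/2})$. Then $\varepsilon_K=o(K^{-1/2})$, and $v_i=\mathrm{Var}(Y_i)+o(1)\to\sigma^2$ uniformly in $i$. Hence
$$
\mathcal V(v)\sim\sigma^2\mathcal V(\mathbf 1)\asymp1/K .
$$
The beliefs $p_i^{(1)}$ are independent and bounded, so $\hat\sigma\to\sigma$ by Chebyshev's inequality. Parts (b) and (c) of Theorem 3.1 now give $K\|w\|^2=O_P(1)$ and $(p^*-\mu)/\widehat{\mathrm{SE}}\Rightarrow\mathcal N(0,1)$.

*Step 4: the factor two.* Let $n=\infty$, and let the predictions be i.i.d. with density $\nu$. Given the models, the rows are i.i.d., so
$$
K\|w\|^2=(1+o_P(1))\frac{K\|m\|^2}{1-\gamma},\qquad\gamma=\mathbb E_Q\|\tau(x',Y)\|^2 .
$$
Since $K\|m\|^2\ge1$, it remains to show that $\gamma\to1/2$ in probability over the models.

Let $y\ne y'$ be Lebesgue points of $\nu$ in $(-1,1)$. The point processes $\{K(f_j(x')-y)\}_j$ and $\{K(f_j(x')-y')\}_j$ converge jointly to independent homogeneous Poisson processes of positive intensity. The points $\xi$ with $|\xi|>L$ contribute at most $C/L$ in expectation to $\sum\xi^{-2}$, uniformly in $K$. It follows that $\|\tau(x',y)\|^2$ and $\|\tau(x',y')\|^2$ converge jointly to independent copies of
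$$
\Xi=\sum\xi^{-4}\Big/\Big(\sum\xi^{-2}\Big)^2,
$$
where the sums run over a unit-intensity Poisson process on $\mathbb R$. The intensity does not matter, by scale invariance.

The sum $\sum\xi^{-2}$ has Laplace exponent $\varphi(t)=\int(1-e^{-t/\xi^2})\,d\xi$, which is a constant multiple of $\sqrt t$. The Mecke formula and the identity $a^{-2}=\int_0^\infty te^{-ta}\,dt$ give
$$
\mathbb E\,\Xi=\int_0^\infty\big(-t\varphi''(t)\big)e^{-\varphi(t)}dt=\frac12\int_0^\infty\varphi'(t)e^{-\varphi(t)}dt=\frac12 .
$$
Integrating over $y$ and $y'$, bounded convergence yields $\mathbb E\gamma\to1/2$ and $\mathbb E\gamma^2\to1/4$. $\square$

**Proof of Corollary 3.5.** The modified error is $(f_j(x')-\bar Y_N)^2$, where $\bar Y_N$ is the mean of agent $i$'s labels. This is the one-neighbor mechanism for the label $\bar Y_N$, which has mean $\mu$ and a bounded density on $[-1,1]$. Theorem 3.3 applies. $\square$

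### A.6 Two or more neighbors

**Proof of Theorem 3.4.** (a) Condition on the predictions, whose empirical law $\hat\nu$ converges weakly to $\nu$ almost surely. The rows of $T$ are then i.i.d. By (1),
$$
p_1^{(1)}=\psi_{\hat\nu}(\bar Y_N,S_N),\qquad\|\tau_1\|_\infty\le\frac{C}{KS_N^2}.
$$
For fixed $N\ge2$, we have $S_N>0$ almost surely. If $N\to\infty$, then $(\bar Y_N,S_N)\to(\mu,\sigma)$ in probability. In both cases $\|\tau_1\|_\infty\to0$ in probability. Thus (A2) holds, and $\|m\|^2\le\mathbb E\|\tau_1\|_\infty\to0$.

Theorem 3.1(a), with $g_i=p_i^{(1)}-\mathbb Ep_1^{(1)}$, gives $p^*-\mathbb Ep_1^{(1)}\to0$ in probability. The functions $\psi_{\hat\nu}$ are uniformly bounded and converge to $\psi_\nu$ locally uniformly on $\{s>0\}$. Hence $\mathbb Ep_1^{(1)}$ converges to the stated limit.

(b) The difference $\psi_{\nu_0}(y,s)-y$ has the sign of
$$
\int_{-1}^3\frac{(u-y)\,du}{(u-y)^2+s^2}=\frac12\log\frac{(3-y)^2+s^2}{(1+y)^2+s^2},
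$$
which is positive for $y<1$. Since $\mu<1$ and $\bar Y_N<1$ almost surely, $\theta_N(\nu_0)>\mu$ for each $2\le N\le\infty$. By bounded convergence, $\theta_N(\nu_0)\to\theta_\infty(\nu_0)$. The infimum therefore also exceeds $\mu$.

(c) Put $\nu^{(t)}=(1-t)\nu+t\nu_0$. For each $(y,s)$ with $s>0$,
$$
\psi_{\nu^{(t)}}(y,s)=\frac{(1-t)a+ta_0}{(1-t)b+tb_0},\qquad b,b_0>0,\quad|a|\le Cb,\quad|a_0|\le Cb_0 .
$$
This expression is analytic in the strip $0<\operatorname{Re}t<1$. It is bounded on compact subsets of the strip, uniformly in $(y,s)$. Hence $t\mapsto\theta_N(\nu^{(t)})-\mu$ is analytic there.

As $t\uparrow1$ along the real axis, this function tends to $\theta_N(\nu_0)-\mu>0$. It is therefore not identically zero, and it has at most countably many zeros. Taking the union over $2\le N\le\infty$ completes the proof. $\square$
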